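\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Br}{\mathcal{B}_r}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Rtr}{Rtr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{An elementary proof of the retraction theorem for low-rank doubly nonnegative relaxations of mixed-binary quadratic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The RNNAL method of Hou, Tang and Toh solves doubly nonnegative relaxations by optimizing over the intersection of an affine space with a product of spheres. Their central theorem says that, near a regular point, the non-convex projection onto this set is obtained by minimizing a convex function. We derive the full theorem from one algebraic identity and a compactness argument. The proof needs no implicit function theorem, no second derivatives and no multiplier rule. It also controls a whole level set of the convex function, so that the generalized Weiszfeld algorithm started at zero is well defined and computes the projection. In addition, we give short proofs of the theorems of Hou, Tang and Toh on dual recovery and on escaping from saddle points.
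\end{abstract}

\noindent{\bf keywords:} semidefinite programming, metric projection, retraction, duality, Weiszfeld algorithm\\[4pt]
{\bf Mathematics subject classification: 90C22, 90C26, 90C46}

\section{Introduction}

\subsection{Metric projection onto an algebraic variety}

This paper concerns the nearest point problem
\begin{equation}\label{proj}
\Proj_{\M_r}(V):=\arg\min\left\{\|R-V\|^2:\ R\in\M_r\right\},\tag{Proj}
\end{equation}
where $V\in\R^{n\times r}$ is given and
\[
\M_r:=\left\{R\in\R^{n\times r}:\ AR=be_1^\top,\ \ \|R_i\|^2=R_ie_1\ \ \forall i\in B\right\}.
\]
Here $A\in\R^{m\times n}$ has rank $m$, $b\in\R^m$, $B\subseteq\{1,\dots,n\}$, and $R_i$ is the $i$-th row of $R$. The set $\M_r$ appears when a low-rank factorization \cite{BM} is applied to the doubly nonnegative (DNN) relaxation of a quadratic program with constraints $Ax=b$, $x\ge0$ and $x_i\in\{0,1\}$ for $i\in B$. The augmented Lagrangian method RNNAL of Hou, Tang and Toh \cite{HTT} uses \eqref{proj} as its retraction, and so solves it at every Riemannian gradient step.

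\subsection{The convex reformulation and its known proofs}\label{sec-known}

Let $V':=V-\frac12ee_1^\top$. The theorem highlighted in the abstract of \cite{HTT}, namely \cite[Theorem 5]{HTT}, replaces \eqref{proj} by the convex problem
\begin{equation}\label{G}
\min_{\Theta\in\R^{m\times r}}\ G_V(\Theta):=\sum_{i\in B}\|(V'+A^\top\Theta)_i\|+\sum_{i\notin B}\|(V'+A^\top\Theta)_i\|^2+\ip{(Ae-2b)e_1^\top,\Theta}.
\end{equation}
This extends a reduction to the geometric median used by Tang and Toh for graph equipartition \cite{TT}. We call $\Theta$ \emph{admissible} for $V$ if $(V'+A^\top\Theta)_i\ne0$ for all $i\in B$. The theorem has two parts: (i) an admissible minimizer of $G_V$ yields the solution of \eqref{proj}; (ii) such a minimizer exists when $V$ is near a regular point of $\M_r$.

Part (i) is a form of weak duality, and the difficulty lies in part (ii). We know of three earlier approaches to statements of this kind.
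\begin{enumerate}
\item The proof in \cite{HTT} solves $\nabla G_V(\Theta)=0$ by the implicit function theorem. It differentiates the projection onto the spheres, and relies on a separate result \cite[Proposition 1]{HTT} to show that the resulting Jacobian is positive definite.
\item Hou, Tang, Toh and Wang \cite{HTTW} extend the reformulation to general affine-constrained proximal problems. They use prox-regularity and a non-convex subdifferential sum rule.
\item Cifuentes, Agarwal, Parrilo and Thomas \cite{CAPT} prove the related fact that the nearest point problem for a quadratic variety has no duality gap near a regular point. They obtain Lagrange multipliers at a nearest point and show that these are small.
\end{enumerate}
We avoid these tools by looking at the values of $G_R$ for $R\in\M_r$. The equality case of the Cauchy--Schwarz inequality turns any nonzero minimizer of $G_R$ into a linear dependence among the constraint gradients at $R$. Hence, at a regular point, $0$ is the only minimizer. It remains to note that the unique minimizer of a convex function cannot move far under a small perturbation. This last principle is classical, see for example \cite{HP}, and we include its two-line proof.

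\subsection{Dual variables and saddle points}

The global optimality of RNNAL's inner iterations rests on two further theorems. The first recovers dual variables for the convex subproblem from a stationary point of its factorization \cite[Theorem 1]{HTT}, and is proved there by verifying several pseudoinverse identities. Related recovery results appear in \cite{POP,HX}. We obtain the formulas from the factorization of a difference of two squares. The underlying fact, that a quadratic vanishing on $\{Au=b\}$ is a product of $Au-b$ with an affine map, is known \cite{FR}.

The second theorem gives a descent direction of higher rank when the dual slack matrix has a negative eigenvalue \cite[Theorem 2]{HTT}. This strategy goes back to \cite{BM,JBAS}. The proof in \cite{HTT} computes the second-order term of the retraction. We use the familiar device of expanding the Lagrangian instead, so that this term is never needed.

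\subsection{Summary of contributions}

\begin{enumerate}
\item Our main result is an elementary proof of \cite[Theorem 5]{HTT}. The complete argument is Subsection~\ref{sec-ret}. It shows in addition that every minimizer is admissible, and it can be made to give an explicit radius.
\item The convergence theorem for the generalized Weiszfeld algorithm \cite[Theorem 6]{HTT} assumes that the iterates are admissible and have an admissible accumulation point. We reprove it and show that, near a regular point, these assumptions always hold for the starting point $0$.
\item We give short proofs of \cite[Theorems 1 and 2]{HTT}, the latter for any first-order retraction.
\end{enumerate}
No result of \cite{HTT} is used in our proofs. We do not revisit its Theorems 3 and 4 on the outer iterations, which it takes from the general theory of augmented Lagrangian methods.

\subsection{Organization}

Section~\ref{sec-not} fixes the notation. Section~\ref{sec-geo} proves the main theorem and applies it to the Weiszfeld algorithm. Section~\ref{sec-opt}, which is independent of Section~\ref{sec-geo}, treats dual recovery and saddle points. Section~\ref{sec-con} concludes.

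\section{Notations and preliminaries}\label{sec-not}

\subsection{Notations}

We use the trace inner product and the Frobenius norm. The all-ones vector is $e$ and the first coordinate vector is $e_1$, with lengths given by the context. The symbol $\mu$ always denotes a vector in $\R^n$ that vanishes outside $B$. For $X\in\R^{n\times r}$ we write
\[
X':=X-\tfrac12ee_1^\top,\qquad \widehat X:=\begin{pmatrix}e_1^\top\\ X\end{pmatrix}.
\]
A matrix $Y$ in the space $\mathbb{S}^{n+1}$ of symmetric matrices has blocks $Y_{11}\in\R$, $Y_{21}=Y_{12}^\top\in\R^n$ and $Y_{22}\in\mathbb{S}^n$. We put $A^\dagger:=A^\top(AA^\top)^{-1}$, so that $J:=I-A^\dagger A$ is the orthogonal projector onto $\ker A$.

\subsection{Preliminaries on $\M_r$}

Since $\|X_i'\|^2=\|X_i\|^2-X_ie_1+\frac14$, we have
\[
\M_r=\{X\in\Br:\ AX=be_1^\top\},\qquad \Br:=\left\{X\in\R^{n\times r}:\ \|X'_i\|=\tfrac12\ \ \forall i\in B\right\}.
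\]
The projection onto $\Br$ acts row by row. If $\Theta$ is admissible and $U:=V'+A^\top\Theta$, then $\Proj_{\Br}(V+A^\top\Theta)$ is the single point $X$ given by
\begin{equation}\label{rows}
X_i'=\frac{U_i}{2\|U_i\|}\quad(i\in B),\qquad X_i'=U_i\quad(i\notin B).
\end{equation}
A point $R\in\M_r$ is \emph{regular} if the gradients of the constraints are linearly independent at $R$, that is,
\begin{equation}\label{licq}
A^\top\Theta=\Diag(\mu)R'\quad\Longrightarrow\quad \Theta=0,\ \mu=0.
\end{equation}
The tangent space at such a point consists of all $F$ with $AF=0$ and $\ip{R_i',F_i}=0$ for $i\in B$. The only property of a retraction that we need is that $\Rtr_R(tF)$ lies in $\M_r$ and equals $R+tF+o(t)$ for tangent $F$.

\section{Metric projection onto $\M_r$}\label{sec-geo}

\subsection{Retraction}\label{sec-ret}

In this subsection, we prove the main theorem. We begin by writing down the duality gap between \eqref{proj} and \eqref{G}.

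\begin{lemma}\label{lem}
Let $R\in\M_r$, let $V$ and $\Theta$ be arbitrary, and put $U:=V'+A^\top\Theta$. Then
\begin{equation}\label{gap}
G_V(\Theta)+\|R-V\|^2=\|V'\|^2+\tfrac14|B|+\Delta_R(U),
\end{equation}
where
\[
\Delta_R(U):=\sum_{i\in B}\big(\|U_i\|-2\ip{R_i',U_i}\big)+\sum_{i\notin B}\|U_i-R_i'\|^2\ \ge\ 0.
\]
Moreover, $\Delta_R(U)=0$ if and only if $U_i$ is a nonnegative multiple of $R_i'$ for $i\in B$ and $U_i=R_i'$ for $i\notin B$.
\end{lemma}

\begin{proof}
Since $(Ae-2b)e_1^\top=-2AR'$, the last term of $G_V(\Theta)$ equals $2\ip{R',V'}-2\ip{R',U}$. Adding $\|R-V\|^2=\|R'\|^2-2\ip{R',V'}+\|V'\|^2$ and using $\|R_i'\|=\frac12$ for $i\in B$ gives \eqref{gap}. The other claims are the Cauchy--Schwarz inequality and its equality case for the unit vectors $2R_i'$, $i\in B$.
\end{proof}

Part (i) of the theorem follows by varying $R$ in \eqref{gap}, and part (ii) by varying $\Theta$.

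\begin{theorem}[Retraction computation; cf.\ {\cite[Theorem 5]{HTT}}]\label{main}\leavevmode
\begin{itemize}
\item[(i)] For any $V\in\R^{n\times r}$, every admissible minimizer $\Theta$ of $G_V$ satisfies
\begin{equation}\label{formula}
\Proj_{\M_r}(V)=\Proj_{\Br}(V+A^\top\Theta).
\end{equation}
\item[(ii)] Let $R\in\M_r$ be regular. There is an $\epsilon>0$ such that, whenever $\|V-R\|\le\epsilon$, the level set
\[
\Omega_V:=\{\Theta:\ G_V(\Theta)\le G_V(0)\}
\]
is compact and consists of admissible points. In particular, $G_V$ has a minimizer, and every minimizer is admissible and satisfies \eqref{formula}.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $U$ and $X$ be as in \eqref{rows}. As $\Theta$ is admissible, $G_V$ is differentiable there, and
\[
0=\nabla G_V(\Theta)=2AX'+(Ae-2b)e_1^\top=2(AX-be_1^\top).
\]
Thus $X\in\M_r$. By Lemma~\ref{lem}, as $R$ ranges over $\M_r$, the quantity $\|R-V\|^2$ is a constant plus $\Delta_R(U)\ge0$, and $\Delta_R(U)=0$ exactly when $R=X$. So $X$ is the unique nearest point.

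(ii) First take $V=R$. Lemma~\ref{lem} gives $G_R(\Theta)-G_R(0)=\Delta_R(R'+A^\top\Theta)\ge0$. Equality forces $A^\top\Theta=\Diag(\mu)R'$ for some $\mu$, and then $\Theta=0$ by \eqref{licq}. Therefore $G_R>G_R(0)$ on the compact set $\Sigma:=\{\Theta:\|A^\top\Theta\|=\frac14\}$.

Since $G_V(\Theta)$ is continuous in $(V,\Theta)$, there is an $\epsilon\in(0,\frac14)$ such that $G_V>G_V(0)$ on $\Sigma$ whenever $\|V-R\|\le\epsilon$. The closed convex set $\Omega_V$ then contains $0$ and misses $\Sigma$, so $\|A^\top\Theta\|<\frac14$ on $\Omega_V$. Hence $\Omega_V$ is compact, and its points satisfy
\[
\|(V'+A^\top\Theta)_i\|\ge\|R_i'\|-\epsilon-\tfrac14>0\qquad\forall i\in B.\qedhere
\]
\end{proof}

\begin{remark}[An explicit radius]\label{radius}
Let $m\ge1$, let $T$ be the orthogonal projector onto $\{F:\ip{R_i',F_i}=0\ \forall i\in B\}$, and put
\[
\kappa:=\min\{\|T(A^\top\Theta)\|:\ \|A^\top\Theta\|=1\}.
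\]
Then $0<\kappa\le1$ by \eqref{licq}, and one may take $\epsilon=\kappa/10$. To see this, we first check that
\[
\tfrac12\|T(U-R')\|^2\le\Delta_R(U)\le\|U-R'\|^2\qquad\text{if }\|U-R'\|\le\tfrac12 .
\]
This is clear for rows outside $B$. For $i\in B$, put $\rho:=\|U_i\|\le1$ and $s:=2\ip{R_i',U_i}\in[-\rho,\rho]$. The contributions of row $i$ are $\frac12(\rho^2-s^2)\le\rho-s\le\rho-s+(\rho-\frac12)^2$, as required. Now, for $\|V-R\|\le\kappa/10$ and $\Theta\in\Sigma$, the identity \eqref{gap} gives
\[
G_V(\Theta)-G_V(0)=\Delta_R(V'+A^\top\Theta)-\Delta_R(V')\ge\frac12\Big(\frac\kappa4-\frac\kappa{10}\Big)^2-\Big(\frac\kappa{10}\Big)^2>0 .
\]
\end{remark}

\subsection{Retraction subproblem}

We next apply Theorem~\ref{main} to the algorithm used in \cite{HTT} for \eqref{G}. For an admissible $\Theta$ with $U=V'+A^\top\Theta$, set $v_i:=1/\|U_i\|$ for $i\in B$ and $v_i:=2$ otherwise, and let $M(\Theta):=A\Diag(v)A^\top\succ0$. The generalized Weiszfeld algorithm is
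\begin{equation}\label{gwa}
\Theta^{k+1}=\Theta^k-M(\Theta^k)^{-1}\nabla G_V(\Theta^k).\tag{GWA}
\end{equation}
The descent estimate below is the usual majorization argument \cite{BS}, which is also used in \cite[Lemma 6]{HTT}. Our addition is part (ii).

\begin{theorem}[cf.\ {\cite[Theorem 6]{HTT}}]\leavevmode
\begin{itemize}
\item[(i)] For any $V$, if all iterates of \eqref{gwa} are admissible, then every admissible accumulation point minimizes $G_V$.
\item[(ii)] Let $V$ be as in Theorem~\ref{main}(ii) and let $\Theta^0=0$. Then the iterates are admissible and bounded, all accumulation points minimize $G_V$, and $\Proj_{\Br}(V+A^\top\Theta^k)\to\Proj_{\M_r}(V)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Apply $\|z\|\le(\|z\|^2+\|U_i\|^2)/(2\|U_i\|)$ with $z=(U+A^\top D)_i$ to each row $i\in B$. For admissible $\Theta$ and any $D$, this gives
\[
G_V(\Theta+D)\le G_V(\Theta)+\ip{\nabla G_V(\Theta),D}+\tfrac12\ip{M(\Theta)D,D}.
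\]
Consequently,
\begin{equation}\label{descent}
G_V(\Theta^{k+1})\le G_V(\Theta^k)-\gamma(\Theta^k),\qquad \gamma:=\tfrac12\ip{\nabla G_V,M^{-1}\nabla G_V}\ge0 .
\end{equation}
If $\bar\Theta$ is an admissible accumulation point, then $G_V(\Theta^k)$ decreases to $G_V(\bar\Theta)$, so $\gamma(\Theta^k)\to0$. As $\gamma$ is continuous at $\bar\Theta$, we get $\nabla G_V(\bar\Theta)=0$. By convexity, $\bar\Theta$ is a minimizer.

(ii) By \eqref{descent} and induction, the iterates stay in the compact set $\Omega_V$, whose points are admissible. So (i) applies to every accumulation point. The map $\Theta\mapsto\Proj_{\Br}(V+A^\top\Theta)$ is continuous on $\Omega_V$, and by \eqref{formula} it takes the value $\Proj_{\M_r}(V)$ at every accumulation point. The stated limit follows.
\end{proof}

\section{Optimality of the low-rank subproblem}\label{sec-opt}

In this section, we turn to \cite[Theorems 1 and 2]{HTT}. Let $C=[0,c^\top;c,Q]\in\mathbb{S}^{n+1}$, and let $\cP\subseteq\mathbb{S}^{n+1}$ be a closed convex cone with dual cone $\cP^*$. The DNN relaxation has the form
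\begin{equation}\label{P}
\min\{\ip{C,Y}:\ Y=Z,\ \cA(Y)=d,\ Y\succeq0,\ Z\in\cP\},\tag{P}
\end{equation}
where $d:=(b;0;0;1)$ and
\[
\cA(Y):=\big(AY_{21};\ \operatorname{vec}(AY_{22}-bY_{12});\ (\diag(Y_{22})-Y_{21})_B;\ Y_{11}\big).
\]
For fixed $\sigma>0$ and $\widetilde W\in\mathbb{S}^{n+1}$, the augmented Lagrangian subproblem is
\begin{equation}\label{sub}
\min\Big\{\phi(Y):=\ip{C,Y}+\frac\sigma2\|\Pi_{\cP^*}(\sigma^{-1}\widetilde W-Y)\|^2:\ \cA(Y)=d,\ Y\succeq0\Big\},\tag{Sub}
\end{equation}
where $\Pi$ denotes the projection onto a cone. RNNAL minimizes $f_r(R):=\phi(\widehat R\widehat R^\top)$ over $\M_r$. We use two classical facts from \cite{Mor}: $\ip{\Pi_{\cP}(N),\Pi_{\cP^*}(-N)}=0$ for every $N$, and $\frac12\|\Pi_{\cP^*}(\cdot)\|^2$ has the $1$-Lipschitz gradient $\Pi_{\cP^*}$.

\subsection{Recovering dual variables}

Given $R\in\M_r$ and a multiplier $\mu$, put
\begin{gather*}
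x:=Re_1,\qquad Y:=\widehat R\widehat R^\top,\qquad Z:=\Pi_{\cP}(Y-\sigma^{-1}\widetilde W),\qquad W:=\sigma\Pi_{\cP^*}(\sigma^{-1}\widetilde W-Y),\\
L:=Q-\Diag(\mu)-W_{22},\qquad q:=2c+\mu-2W_{21}.
\end{gather*}
Thus $\nabla\phi(Y)=C-W$. For $\lambda\in\R^{m\times r}$, the triple $(R;\lambda,\mu)$ is a KKT point of $f_r$ on $\M_r$ when
\begin{equation}\label{kkt}
2LR+qe_1^\top=A^\top\lambda .
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{HTT}}]\label{dual}
Suppose that \eqref{kkt} holds, and define
\begin{gather*}
\lambda_1:=(A^\dagger)^\top(q+LA^\dagger b),\qquad\lambda_2:=(A^\dagger)^\top L(2I-A^\dagger A),\qquad\alpha:=-x^\top JLJx-W_{11},\\
y:=(\lambda_1;\operatorname{vec}(\lambda_2);\mu_B;\alpha),\qquad S:=C-\cA^*(y)-W .
\end{gather*}
Then
\begin{equation}\label{S}
S=\begin{pmatrix}-x&I\end{pmatrix}^\top JLJ\begin{pmatrix}-x&I\end{pmatrix},
\end{equation}
and the following hold.
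\begin{enumerate}
\item $(R;\lambda_1,\lambda_2,\mu)$ is a KKT point of the direct factorization of \eqref{sub}. That is, $\cA(\widehat R\widehat R^\top)=d$ and
\begin{equation}\label{direct}
(q-A^\top\lambda_1+\lambda_2^\top b)e_1^\top+(2L-A^\top\lambda_2-\lambda_2^\top A)R=0 .
\end{equation}
\item $\cA(Y)=d$, $Y\succeq0$, $C-\cA^*(y)-S-W=0$ and $\ip{S,Y}=0$. These are the KKT conditions of \eqref{sub} other than $S\succeq0$.
\item In addition, $Z\in\cP$, $W\in\cP^*$ and $\ip{Z,W}=0$. This gives all KKT conditions of \eqref{P} other than $S\succeq0$ and $Y=Z$.\footnote{The last condition is misprinted as $Y-W=0$ in the statement in \cite{HTT}.}
\end{enumerate}
\end{theorem}

\begin{proof}
The symmetric matrix $S$ is determined by the polynomial $s(u):=(1;u)^\top S(1;u)$ on $\R^n$. With $\ell(u):=u^\top Lu+q^\top u$, the definition of $\cA$ gives
\begin{equation}\label{poly}
s(u)=\ell(u)-\lambda_1^\top Au-(Au-b)^\top\lambda_2u-W_{11}-\alpha .
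\end{equation}
Let $p:=u-A^\dagger(Au-b)=x+J(u-x)$ be the projection of $u$ onto $\{Au=b\}$. Factoring a difference of squares produces exactly $\lambda_1$ and $\lambda_2$:
\[
\ell(u)-\ell(p)=(u-p)^\top\big(q+L(u+p)\big)=(Au-b)^\top(\lambda_1+\lambda_2u).
\]
So $s(u)-\ell(p)$ is constant. The first column of \eqref{kkt} gives $J(2Lx+q)=0$, and hence $\ell(p)=\ell(x)+(u-x)^\top JLJ(u-x)$. Thus $s(u)-(u-x)^\top JLJ(u-x)$ is constant. It vanishes at $u=0$ by the choice of $\alpha$, which proves \eqref{S}.

Next, the matrix $N:=\begin{pmatrix}-x&I\end{pmatrix}\widehat R=R-xe_1^\top$ satisfies $AN=0$, so $JN=N$. By \eqref{kkt},
\[
2JLN=J(2LR+qe_1^\top)-J(2Lx+q)e_1^\top=0 .
\]
Therefore $S\widehat R=0$, and in particular $\ip{S,Y}=0$. By \eqref{poly}, the two bracketed expressions in \eqref{direct} are $2S_{21}$ and $2S_{22}$, so \eqref{direct} consists of the last $n$ rows of $2S\widehat R=0$. Finally, $\cA(Y)=d$ follows from $R\in\M_r$, and $\ip{Z,W}=0$ is the first fact quoted from \cite{Mor}. The other conditions hold by definition.
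\end{proof}

\subsection{Escaping from saddle points}

If $S\succeq0$, then $Y$ solves the convex problem \eqref{sub} by Theorem~\ref{dual}. Otherwise the objective can be decreased by adding columns to $R$.

\begin{theorem}[cf.\ {\cite[Theorem 2]{HTT}}]\label{escape}
In the setting of Theorem~\ref{dual}, let $\tau\ge1$ and let the columns of $\Xi\in\R^{(n+1)\times\tau}$ be eigenvectors of $S$ with negative eigenvalues. Put
\[
H:=J\begin{pmatrix}-x&I\end{pmatrix}\Xi,\qquad P:=[R,0_{n\times\tau}],\qquad F:=[0_{n\times r},H].
\]
Then every curve $X(t)=P+tF+o(t)$ in $\M_{r+\tau}$ satisfies
\[
f_{r+\tau}(X(t))=f_r(R)+\beta t^2+o(t^2),\qquad\beta:=\ip{S,\Xi\Xi^\top}<0 .
\]
If $P$ is regular, as is assumed in \cite{HTT}, then $\Rtr_P(tF)$ is such a curve for every retraction.
\end{theorem}

\begin{proof}
Let $D:=X(t)-P$ and $Y(t):=\widehat X(t)\widehat X(t)^\top$. Since $\widehat PF^\top=0$, we have $Y(t)-Y=o(t)$. As $\nabla\phi$ is Lipschitz continuous,
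\[
\phi(Y(t))-\phi(Y)=\ip{C-W,Y(t)-Y}+o(t^2).
\]
For $X\in\M_{r+\tau}$ we have $\ip{C-W,\widehat X\widehat X^\top}=\ip{LX+qe_1^\top,X}-W_{11}$, because the terms in $\mu$ cancel. Hence
\begin{equation}\label{expand}
\ip{C-W,Y(t)-Y}=\ip{2LP+qe_1^\top,D}+\ip{LD,D}.
\end{equation}
The first term on the right vanishes by \eqref{kkt} and $AD=0$. The second is $t^2\ip{LH,H}+o(t^2)$, and $\ip{LH,H}=\beta$ by \eqref{S}. The choice of $\Xi$ gives $\beta<0$. For the last assertion, $F$ is tangent at $P$ because $AF=0$ and $P'F^\top=0$.
\end{proof}

\begin{remark}
The same computation gives the expansion of \cite[Lemma 2]{HTT}, in which $R$ need not be stationary and $H$ is any matrix with $AH=0$. There, $(\lambda,\mu)$ is chosen so that $g:=2LR+qe_1^\top-A^\top\lambda$ is tangent at $R$. The retraction is of second order, meaning that $D=tF+t^2K+o(t^2)$ with $K$ normal at $P$. The first term on the right of \eqref{expand} is then $\ip{[g,0],D}=o(t^2)$, since $[g,0]$ is tangent at $P$ and orthogonal to $F$. So the objective again changes by $t^2\ip{LH,H}+o(t^2)$.
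\end{remark}

\section{Conclusion}\label{sec-con}

Both parts of the retraction theorem of Hou, Tang and Toh follow from the gap identity \eqref{gap}. Regularity enters once, to show that $0$ is the only minimizer of $G_R$, and convexity then confines a level set of $G_V$ to the admissible region. This also guarantees that the generalized Weiszfeld algorithm started at zero computes the projection. Their dual recovery and saddle point theorems reduce in a similar way to exact identities for a quadratic Lagrangian.

\end{document}
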